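# One-Round Policy Optimization under Partial Observability: Softmax Realizability, Linear Speedup, and No Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization in a Partially Observable Markov Decision Process (POMDP) shared by $M$ agents and a server. Under linear function approximation, Zhang, Salgia and Chi reach accuracy $\epsilon$ above an approximation floor with $\widetilde O(\kappa^2/(M\epsilon^4))$ trajectories per agent and at least order $\epsilon^{-2}$ communication rounds. Their concentrability coefficient $\kappa$ can be exponential in the horizon. We give a polynomial-time algorithm that removes both $\kappa$ and the floor, needs $\widetilde O(1/(M\epsilon^2))$ trajectories per agent, and uses one upload whose length does not depend on $\epsilon$. We assume linear Q-functions only for log-linear softmax policies, and well-conditioned features only for the policy that collects the data. The closest results on learning from such data assume linear Q-functions for all policies, so to our knowledge the guarantee is new even for $M=1$. Our main tool is a signed combination of soft maxima that makes every regression target linear up to an exponentially small error. For data from one policy, we prove a lower bound that matches our rate in the horizon, the feature conditioning, the number of agents and the sample size, up to logarithmic factors.

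**Keywords:** partial observability, one-round communication, linear speedup, log-linear policies

## 1 Introduction

In many reinforcement learning (RL) problems the state is hidden, and the agent must act on its history of observations. The number of histories grows exponentially with the horizon. Practical POMDP solvers therefore compress histories into features and collect experience on many machines at once.

Zhang, Salgia and Chi [1] analyze this practice through a distributed natural actor-critic, DPAC. Their main result (Theorem 3) bounds its expected suboptimality by

$$
\frac{c_1H}{\sqrt R}+c_2\sqrt{\frac{\kappa H}{MK}}+\frac{H}{(1-\gamma)\mu_\phi}\sqrt{\frac{\kappa(d+\sigma_g^2)}{MT_e}}+\sqrt{\kappa H\epsilon_{\rm app}}. \tag{1}
$$

Here $R$ counts policy updates, and $K$ and $T_e$ count actor and critic samples per update. The constants $c_1,c_2,\sigma_g$ come from regularity conditions, and $\mu_\phi$ measures the conditioning of the $d$-dimensional critic features.

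This bound has three costs. Each of the $R\gtrsim\epsilon^{-2}$ updates needs fresh data and a synchronization. The last term does not decrease with more data. Finally, $\kappa$ averages $\mathbb E^{\pi^\star}[d\mathbb P^{\pi^\star}/d\mathbb P^{\pi}]$ over the iterates $\pi$, and this quantity equals $|\mathcal A|^H$ when $\pi$ is uniform and $\pi^\star$ is deterministic.

In this work we remove all three costs. The agents never change the policy they play, and each sends one message.

### 1.1 Contributions

Let $T$ be the number of trajectories per agent, $B=\sum_{h<H}\gamma^h$ the effective horizon, and $\mu$ the feature conditioning of the data-collecting policy.

- *Algorithm:* We propose a one-round actor-critic that returns a single log-linear softmax policy. It needs neither Fisher non-degeneracy nor sample-path coverage, and it needs linear Q-functions only on the log-linear class.
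- *Complexity:* With high probability the suboptimality is $\widetilde O\big(B^2\sqrt{d/(\mu MT)}\big)$ from every history. Under the assumptions of [1], this is at most the third term of (1) with $\kappa$ deleted, up to logarithms. The message length does not grow with $T$. For data from one policy, the factor $B^2/\sqrt{\mu MT}$ is unavoidable.
- *Technique:* We show that the soft maximum of an inaccurate critic equals the value of a mixture of softmax policies, plus a remainder that depends only on the critic's error. Combining logarithmically many temperatures makes the remainder negligible. This prevents errors from compounding along the horizon.

### 1.2 Related Work

**Distributed Policy Optimization.** The analysis in [1] builds on Cayci and Eryilmaz [2], whose POMDP bound also involves path concentrability. For MDPs with Fisher-non-degenerate policies, $O(\epsilon^{-2})$ samples and $O(\epsilon^{-1})$ iterations suffice above an error floor [3]. Multi-round federated methods attain linear speedup at this sample rate [4, 5]. For log-linear policies, natural policy gradient converges linearly under concentrability conditions [6].

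One round is known to suffice for policy evaluation [7]. For control, Q-learning with local updates and averaging needs about $1/(1-\gamma)$ rounds to obtain any speedup [8]. Fed-LSVI [9] synchronizes step by step, because targets computed from stale value estimates are biased. A distributed version of policy search by dynamic programming [10] would avoid $\kappa$, but it would deploy a new policy and synchronize at each of the $H$ steps.

| Algorithm | Setting | Samples per agent | Rounds | No error floor |
|---|---|---|---|---|
| DPAC [1] | POMDP, linear Q | $\widetilde O(\kappa^2/(M\epsilon^4))$ | $\Omega(\epsilon^{-2})$ | ✗ |
| Res-NHARPG [4] | MDP, Fisher non-degenerate | $\widetilde O(1/(M\epsilon^2))$ | $\widetilde O(1/(M\epsilon^2))$ | ✗ |
| Fed-DVR-Q [8] | tabular MDP, simulator | $\widetilde O(1/(M\epsilon^2))$ | $\widetilde O(1/(1-\gamma))$ | ✓ |
| Fed-LSVI [9] | linear MDP, online | $\widetilde O(1/(M\epsilon^2))$ | $\widetilde O(Md+Hd)$ | ✓ |
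| OPAC (Alg. 1) | POMDP, linear Q for log-linear policies | $\widetilde O(1/(M\epsilon^2))$ | 1 | ✓ |

Table 1: Distributed methods. Sample complexities show only $M$, $\epsilon$ and $\kappa$. The entry for [9] is converted from a regret bound.

**Learning from a Fixed Policy.** If the data are isolated transitions, linear Q-functions and well-conditioned features do not prevent exponential error growth [11]. Tkachuk, Weisz and Szepesvári [12] showed that whole trajectories suffice statistically under concentrability, using the state-skipping method of [13]. The closest work to ours is by Zheng [14], who gives a computationally efficient learner with one regression per step and analyzes it through a witness. Our proof also uses a witness. These results are centralized and assume that every policy has a linear Q-function. Under our weaker assumption, a policy that skips states need not have one (Remark 1).

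**Origins of the Tools.** Adding estimated advantages to observed returns goes back to Murphy [15] and Robins [16], and a softmax version is used for inference in [17]. Lemma 2(b) is a form of the path-sampling identity [18]. Richardson extrapolation is usually applied to reduce smoothing bias [19]. We extrapolate in the opposite direction, toward infinite temperature. The server uses a control variate in the style of [20, 21], with a separate anchor for each agent. Sending information about a neighborhood of the local solution appears in one-shot convex learning [22].

## 2 Problem Formulation

**Notations.** We write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and $\|\cdot\|_\infty$ for the supremum norm of a function. The pseudo-inverse of $A$ is $A^\dagger$, and $\widehat{\mathbb E}_{\mathcal D}$ is the average over a batch $\mathcal D$. The symbol $\widetilde O$ hides polylogarithmic factors, including powers of the logarithmic quantity $D$ defined below.

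**The POMDP Model.** The horizon is $H$, the discount factor is $\gamma\in(0,1]$, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. The state and observation spaces are standard Borel. A policy chooses $A_h$ from the history $Z_h=(O_0,A_0,\dots,O_h)$, for $0\le h<H$. The rewards $r_h=r_h(S_h,A_h)\in[0,1]$ are recorded for training but are not part of the history.

The mean reward $\bar r_h(z,a)$ and the law $P_h(\cdot\,|z,a)$ of $Z_{h+1}$, given $(Z_h,A_h)=(z,a)$, do not depend on the policy. Values satisfy

$$
Q_h^\pi=\bar r_h+\gamma P_hV_{h+1}^\pi,\qquad V_h^\pi(z)=\sum_a\pi_h(a|z)Q_h^\pi(z,a),\qquad V_H^\pi=0. \tag{2}
$$

They lie in $[0,B]$. We write $V^\star,Q^\star$ for the optimal values over all history-dependent policies. We abbreviate $\sum_a\pi_h(a|z)Q_h(z,a)$ as $Q_h(z,\pi)$.

**Policy Parametrization.** We are given features $\phi_h(z,a)\in\mathbb R^d$ with $\|\phi_h\|_2\le1$. We are also given a reference policy $\pi^0$ with $\pi_h^0(a|z)\ge e^{-D}$, where $D\ge1$. For the uniform policy one can take $D=1+\log|\mathcal A|$. The log-linear policies are

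$$
\pi_h^{\theta}(a|z)\propto\pi_h^0(a|z)\exp\langle\phi_h(z,a),\theta_h\rangle,\qquad\theta=(\theta_0,\dots,\theta_{H-1})\in\mathbb R^{Hd}.
$$

For $v\in\mathbb R^d$, we write $\pi_h^v$ for the step-$h$ rule with $\theta_h=v$. The expectation $\mathbb E^0$ is over a fresh trajectory of $\pi^0$, with all estimates held fixed. Inside expectations, $\phi_h$ means $\phi_h(Z_h,A_h)$.

**Linear Function Approximation.** We call a function of $(z,a)$ linear if it equals $\langle\phi_h(z,a),\psi\rangle$ everywhere, for some $\psi\in\mathbb R^d$. We assume neither linear transitions nor Bellman completeness. The centered features are

$$
\phi_h^\circ(z,a)=\phi_h(z,a)-\sum_{a'}\pi_h^0(a'|z)\phi_h(z,a').
$$

**Distributed Optimization.** Each of the $M$ agents draws at most $T$ independent trajectories of $\pi^0$ and sends one message. The server, which has no access to the environment, then outputs a policy. As in [1], message length is the number of real numbers sent.

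## 3 Algorithm Design

Our algorithm, "One-round Partially-observable Actor-Critic" (OPAC), makes one backward regression pass at each agent and another at the server.

**Algorithm 1: OPAC**

> **Input** batch sizes $n,b$ and scales $\tau_0,\tau$.
>
> **for** agent $m=1,\dots,M$ in parallel **do**
> 1. Play $\pi^0$ to collect independent batches: $\mathcal D_h^m$ of size $n$ and $\mathcal C_h^m$ of size $b$ for each $h$, and $\mathcal G^m$ of size $4Hn$.
> 2. For $h=H-1,\dots,0$, compute $\psi_h^m$ by (4) and $g_h^m$ by (5).
> 3. Send $\psi^m$, $g^m$, and the batches $\mathcal C_h^m$ without their rewards.
>
> **Server:** for $h=H-1,\dots,0$, compute $\widehat\psi_h$ by (6).
>
> **return** $\widehat\pi=\pi^{\widehat\psi/\tau}$.

### 3.1 Policy Evaluation

The critic must evaluate an improved policy that is never played. To do so, it adds to the observed return an estimate of the gain available at each later step:

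$$
Y_h^\tau(\psi)=\sum_{t\ge h}\gamma^{t-h}r_t+\sum_{t>h}\gamma^{t-h}U_t^\tau(Z_t;\psi_t). \tag{3}
$$

The gain $U_t^\tau$ is defined in Section 3.2. The target (3) depends on $\psi$ only through $\psi_{h+1},\dots,\psi_{H-1}$. Agent $m$ can therefore compute, backward in $h$,

$$
\psi_h^m=\big(\widehat{\mathbb E}_{\mathcal D_h^m}[\phi_h\phi_h^\top]\big)^\dagger\,\widehat{\mathbb E}_{\mathcal D_h^m}\big[\phi_hY_h^{\tau_0}(\psi^m)\big]. \tag{4}
$$

It then measures the residuals of this fit on fresh data:

$$
\rho_h^m=Y_h^{\tau_0}(\psi^m)-\langle\phi_h,\psi_h^m\rangle,\qquad g_h^m=\widehat{\mathbb E}_{\mathcal G^m}[\phi_h\rho_h^m]. \tag{5}
$$

The local critics share a bias that averaging would not remove. The server corrects it with the small batches. With $\widehat\Sigma_h=\frac1M\sum_m\widehat{\mathbb E}_{\mathcal C_h^m}[\phi_h\phi_h^\top]$, it computes

$$
\widehat\psi_h=\widehat\Sigma_h^\dagger\,\frac1M\sum_{m=1}^M\Big(g_h^m+\widehat{\mathbb E}_{\mathcal C_h^m}\big[\phi_h\big(Y_h^\tau(\widehat\psi)-\rho_h^m\big)\big]\Big). \tag{6}
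$$

Rewards cancel in $Y_h^\tau(\widehat\psi)-\rho_h^m$. For each trajectory the server needs only the actions and the tables $(\phi_t(Z_t,a),\pi_t^0(a|Z_t))_{a\in\mathcal A}$. These take $O(H|\mathcal A|d)$ numbers, whatever the observation space.

### 3.2 Policy Improvement

The greedy gain over $\pi^0$, and its soft version at inverse temperature $s>0$, are

$$
G_h(z;v)=\max_a\langle\phi_h^\circ(z,a),v\rangle,\qquad F_{h,s}(z;v)=\frac1s\log\sum_a\pi_h^0(a|z)e^{s\langle\phi_h^\circ(z,a),v\rangle}.
$$

If we used $G_h$ in (3), a critic error of size $\tau$ could add a nonlinear term of size $\tau$ to earlier targets. Each regression could then amplify that term. We instead combine $J$ temperatures:

$$
U_h^\tau(z;v)=\sum_{j=1}^Jw_jF_{h,s_j}(z;v),\qquad s_j=\frac{j^2}{8J^2\tau},\qquad w_j=2(-1)^{j-1}\frac{\binom{2J}{J+j}}{\binom{2J}{J}}. \tag{7}
$$

This gain is within $\widetilde O(\tau)$ of $G_h$ for every $v$. It is exponentially small in $J$ when $\|v\|_2\le\tau$.

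## 4 Main Results with Discussion

### 4.1 The Actor-critic Framework

We use two conditions.

**Definition 1 (Softmax Realizability).** *For every $\theta\in\mathbb R^{Hd}$ and every $h$, the function $Q_h^{\pi^\theta}$ is linear.*

**Definition 2 (Well-conditioned Features).** *For a known $\mu>0$ and every $h$, we have $\Sigma_h:=\mathbb E^0[\phi_h\phi_h^\top]\succeq\mu I$.*

For a failure probability $\delta\in(0,1)$, set

$$
\iota=\log\frac{8MHd}\delta,\quad J=\Big\lceil\log_2\frac{16B}{\sqrt\mu}\Big\rceil,\quad L=28J^2D,\quad n_0=\Big\lceil\frac{144^2B^4L^2d\,\iota}{\mu}\Big\rceil.
$$

The quantities $\iota$, $J$ and $L$ are polylogarithmic, and $n_0$ does not depend on $T$.

**Theorem 1 (Global Optimality in One Round).** *Suppose Definitions 1 and 2 hold and $T\ge6Hn_0$. Let $n=\lfloor T/(6H)\rfloor$, pick an integer $b$ with $n_0/M\le b\le n$, and set*

$$
\tau_0=48B\sqrt{\frac{d\iota}{\mu n}},\qquad\tau=\frac{\tau_0}2\Big(\frac1{\sqrt{MH}}+\sqrt{\frac{n_0}{Mb}}\Big).
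$$

*With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all steps $h$ and histories $z$,*

$$
V_h^\star(z)-V_h^{\widehat\pi}(z)\le250\,LB^2\sqrt{\frac{d\,\iota}{\mu MT}}\,\Big(1+\sqrt{\frac{Hn_0}b}\Big). \tag{8}
$$

The proofs of this theorem and the next corollary are in Appendix C.3.

**Corollary 1 (Complexity of Algorithm 1).** *Suppose Definitions 1 and 2 hold and $MT\ge T_0:=6H^2n_0$. With probability at least $1-\delta$, a one-round protocol has suboptimality at most $500LB^2\sqrt{d\iota/(\mu MT)}$ from every history. Hence $\epsilon$-optimality is reached with*

$$
N_{\rm total}=\Big\lceil\widetilde O\Big(\frac{B^4d}{\mu M}\Big(\frac1{\epsilon^2}+H^2\Big)\Big)\Big\rceil
$$

*trajectories per agent. Each agent sends*

$$
P_{\rm total}=\widetilde O\big(H^3B^4|\mathcal A|d^2/\mu\big)
$$

*numbers, a bound independent of $T$ and $\epsilon$. All machines together perform $\widetilde O(MT(H|\mathcal A|d+d^2))$ operations.*

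*Remark 1 (Interpretation of Definition 1).* Definition 1 is strictly weaker than realizability for all memoryless policies. Take $H=2$, $\mathcal A=\{\pm1\}^2$, uniform $\pi^0$ and $r_0=0$, and let $\phi_0$ have a constant coordinate. The second state $o$ is observed. It equals $1$ with an arbitrary probability $p(z_0,a_0)$ and is otherwise uniform on $\{0,2\}$. Put $x=\frac14\sum_{i=1}^{o}a_i$, $r_1=\frac12+x$ and $\phi_1=(\frac12,x)$.

A log-linear policy with coefficient $c$ on $x$ has $V_1=\frac12+\frac o4\tanh(c/4)$. Since $o$ has conditional mean one, $Q_0$ is constant and Definition 1 holds. Now consider the policy that is greedy at $o=2$ and follows $\pi^0$ elsewhere. It has $Q_0=\gamma(\frac12+\frac{1-p}4)$, which need not be linear.

*Remark 2 (Comparison with DPAC).* The assumptions of [1] imply ours. That paper assumes linear Q-functions for every policy, which gives Definition 1 for any $\pi^0$. Its Definition 3, in the stepwise form used in its Eq. (25), gives feature covariance at least $\mu_\phi I$ under its initial policy.

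Let $\pi^0$ mix that policy with the uniform one, with weight $1/(2H)$ on the latter at each step. Since $(1-\frac1{2H})^H\ge\frac12$, we may take $\mu=\mu_\phi/2$ and $D=\log(2H|\mathcal A|)$. Because $B^2\le H/(1-\gamma)$, the bound of Corollary 1 is at most $\widetilde O\big(\sqrt{\mu_\phi T_e/(\kappa T)}\big)$ times the third term of (1). The other three terms are absent. Our output is log-linear in the critic's features, whereas DPAC optimizes within a prescribed softmax class.

*Remark 3 (Why the Policy Class Matters).* Under partial observability, realizability for every policy is very restrictive. Suppose $Q_h^\pi(z,a)\ne Q_h^{\pi'}(z,a)$. Switching from $\pi$ to $\pi'$ only on histories that extend $(z,a)$ changes $Q_h$ by a multiple of the indicator of $(z,a)$. That indicator must then be linear. So at most $d$ pairs per step can have a policy-dependent Q-value. Definition 1 has no such consequence. For example, it holds in every linear MDP with a memoryless $\pi^0$.

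*Remark 4 (Speedup Effect).* Corollary 1 gives linear speedup down to one trajectory per agent. When $M\ge n_0$, Theorem 1 also permits $b=1$. The message then has $O(H^2|\mathcal A|d)$ numbers, and the error still scales as $(MT)^{-1/2}$, with a larger polynomial factor. Unlike DPAC, our messages contain features of individual trajectories. The round lower bound of [8] concerns averaging of iterates and does not cover such messages.

### 4.2 Optimality of the Rate

Write $V^\pi=\mathbb E[V_0^\pi(Z_0)]$, and define $V^\star$ in the same way.

**Theorem 2 (Lower Bound).** *Let $\mu\le1/4$ and $MT\ge B^2/\mu$. There are two POMDPs with $d=|\mathcal A|=3$, sharing their features and reference policy, that satisfy Definitions 1 and 2 with $D=\log(16HMT)$ and have the following property. Every rule that maps $MT$ trajectories of $\pi^0$, with their rewards, to a policy $\widehat\pi$ satisfies on one of them*

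$$
V^\star-\mathbb E\,V^{\widehat\pi}\ge\frac{B^2}{100\sqrt{\mu MT}}.
$$

The proof is in Appendix D.

*Remark 5 (Cost of One Round).* In fixed dimension, pooling all the data at the server improves the worst-case rate of Corollary 1 by at most logarithmic factors. Theorem 2 does not cover learners that deploy other policies, and it does not show that the factor $\sqrt d$ is needed.

## 5 Proof Outline

We state the main lemmas here and prove them in Appendices B and C. Definitions 1 and 2 are assumed throughout.

### 5.1 Policy Improvement

A *signed mixture* is a collection $\pi_h=\int\pi_h^v\,\nu_h(dv)$, where each $\nu_h$ is a finite signed measure of total mass one. We define its values by (2). Signed mixtures appear only in the analysis.

**Lemma 1 (Mixtures Are Realizable).** *Every signed mixture has linear Q-functions.*

**Lemma 2 (Properties of the Gain).** *For all $h$, $z$, $\tau>0$ and $u,v\in\mathbb R^d$, the following hold.*

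*(a) $|U_h^\tau(z;v)-G_h(z;v)|\le27J^2D\tau$.*

*(b) The rule $\widetilde\pi_h=\sum_jw_j\int_0^1\pi_h^{s_j(u+xv)}\,dx$ is a signed mixture, and*

$$
U_h^\tau(z;v+u)-U_h^\tau(z;u)=\sum_a\widetilde\pi_h(a|z)\langle\phi_h^\circ(z,a),v\rangle.
$$

*(c) If $\|u\|_2\le\tau$, then $|U_h^\tau(z;u)|\le4\cdot2^{-J}\tau$.*

We apply (b) with $v$ a true Q-parameter and $u$ the critic's error. Part (c) then makes the remainder $U_h^\tau(z;u)$ negligible.

**Definition 3 (Witness).** *Given $\psi\in\mathbb R^{Hd}$ and $\tau>0$, build a signed mixture $\widetilde\pi$ backward in $h$. The rules after step $h$ determine its Q-function $\widetilde Q_h$. By Lemma 1 and Definition 2, $\widetilde Q_h=\langle\phi_h,\widetilde\psi_h\rangle$ for a unique $\widetilde\psi_h$. Put $u_h=\psi_h-\widetilde\psi_h$, and take $\widetilde\pi_h$ from Lemma 2(b) with $(u,v)=(u_h,\widetilde\psi_h)$. Step $h$ of $(\psi,\tau)$ is* accurate *if $\|u_h\|_2\le\tau$.*

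Note that $\widetilde Q_h$ depends on $\psi$ only through $\psi_{h+1},\dots,\psi_{H-1}$. Let $\Gamma_h(z)=V_h^\star(z)-Q_h^\star(z,\pi^0)\in[0,B]$ be the optimal gain.

**Lemma 3 (Errors Do Not Compound).** *Fix $\psi$ and $\tau$.*

*(a) If all steps after $h$ are accurate, then*

$$
\|\widetilde Q_h-Q_h^\star\|_\infty\le(B-1)L\tau,\qquad\big\|\mathbb E^0[\phi_h(Y_h^\tau(\psi)-\widetilde Q_h)]\big\|_{\Sigma_h^{-1}}\le\frac{\sqrt\mu\,\tau}4.
$$

*(b) If step $h$ is also accurate, then*

$$
\|\langle\phi_h,\psi_h\rangle-Q_h^\star\|_\infty\le BL\tau,\qquad\|U_h^\tau(\cdot\,;\psi_h)-\Gamma_h\|_\infty\le3BL\tau.
$$

*(c) If all steps are accurate, then $\pi=\pi^{\psi/\tau}$ satisfies $\|V_h^\star-V_h^\pi\|_\infty\le3BL\tau$ for all $h$.*

### 5.2 Policy Evaluation

It remains to show that both passes are accurate, with the parameters of Theorem 1.

**Lemma 4 (Local Accuracy).** *Let $\mathcal E$ be the event that all steps of $(\psi^m,\tau_0)$ are accurate for every $m$. Then $\mathbb P(\mathcal E^c)\le MH(d+2)e^{-\iota}$.*

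On $\mathcal E$, every local critic is within $BL\tau_0$ of $Q^\star$. The correction in (6) therefore has noise of order $T^{-1/2}$ per trajectory. This is why its batch size need not grow with $T$.

**Lemma 5 (Server Accuracy).** *The probability that $\mathcal E$ holds and some step of $(\widehat\psi,\tau)$ is inaccurate is at most $H(d+4)e^{-\iota}$.*

Theorem 1 follows from Lemmas 3(c), 4 and 5.

## 6 Conclusion and Future Work

We have shown that one data-collecting policy and one upload suffice for globally near-optimal control with linear speedup. The result needs well-conditioned features and linear Q-functions for log-linear policies.

Three questions remain. We do not know the optimal dependence on $d$, or the shortest message that attains the optimal rate. Also, like [1], we assume exact linearity of the Q-functions. Because the weights in (7) are signed, a misspecified version would need a further argument.

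## A Preliminaries

### A.1 Concentration

**Fact 1 (Vector Bernstein inequality [23]).** *Let $X_i$ be independent, centered Euclidean vectors with $\|X_i\|_2\le\alpha$ and $\sum_i\mathbb E\|X_i\|_2^2\le\beta$. With probability at least $1-2e^{-\iota}$, we have $\|\sum_iX_i\|_2\le\sqrt{2\beta\iota}+2\alpha\iota/3$.*

**Fact 2 (Matrix Chernoff inequality [24]).** *Let $X_1,\dots,X_N$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\alpha I$ and $\mathbb EX_i=I$. With probability at least $1-de^{-N/(8\alpha)}$, we have $\frac1N\sum_iX_i\succeq I/2$.*

**Lemma 6 (Regression Bounds).** *Take $N\ge8B^2\iota/\mu$ independent trajectories $\omega_i$ of $\pi^0$, with step-$h$ features $\phi^i$. Put $\widehat\Sigma=\frac1N\sum_i\phi^i\phi^{i\top}$.*

*(a) With probability at least $1-de^{-\iota}$, the matrix $\widehat\Sigma$ is invertible and $\|u\|_2\le2\|\widehat\Sigma u\|_{\Sigma_h^{-1}}/\sqrt\mu$ for all $u$.*

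*(b) Let $f_1,\dots,f_N$ be fixed functions of a trajectory, with $|f_i|\le B\sigma$ and $\mathbb E^0[f_i^2\,|\,Z_h,A_h]\le\sigma^2$. With probability at least $1-2e^{-\iota}$,*

$$
\Big\|\frac1N\sum_i\big(\phi^if_i(\omega_i)-\mathbb E^0[\phi_hf_i]\big)\Big\|_{\Sigma_h^{-1}}\le3\sigma\sqrt{\frac{d\iota}N}.
$$

*Proof.* (a) Apply Fact 2 to $\Sigma_h^{-1/2}\phi^i\phi^{i\top}\Sigma_h^{-1/2}$ with $\alpha=1/\mu$. This gives $\widehat\Sigma\succeq\Sigma_h/2$. Then

$$
\|u\|_{\Sigma_h}^2\le2u^\top\widehat\Sigma u\le2\|u\|_{\Sigma_h}\|\widehat\Sigma u\|_{\Sigma_h^{-1}},
$$

and the claim follows from $\sqrt\mu\|u\|_2\le\|u\|_{\Sigma_h}$.

(b) Multiply the summands by $\Sigma_h^{-1/2}$. Since $\mathbb E^0\|\phi_h\|_{\Sigma_h^{-1}}^2=d$, Fact 1 applies with $\alpha=2B\sigma/\sqrt\mu$ and $\beta=Nd\sigma^2$. It gives the bound $\sigma\sqrt{2d\iota/N}+4B\sigma\iota/(3N\sqrt\mu)$. By the condition on $N$, the second term is at most $\sigma\sqrt{\iota/N}$. □

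Every application below has $N\ge n_0$, so the condition on $N$ holds.

### A.2 Moments of the Corrected Return

**Lemma 7.** *Suppose $\|q-Q_h^\star\|_\infty\le1$ and $\|y_t-\Gamma_t\|_\infty\le1$ for all $t>h$. Then*

$$
f=\sum_{t\ge h}\gamma^{t-h}r_t+\sum_{t>h}\gamma^{t-h}y_t(Z_t)-q(Z_h,A_h)
$$

*satisfies the conditions of Lemma 6(b) with $\sigma=4B$.*

*Proof.* Let $W=\sum_{t>h}\gamma^{t-h}\Gamma_t(Z_t)\in[0,B^2]$. The observed return and $Q_h^\star$ both lie in $[0,B]$. The errors of $q$ and the $y_t$ contribute at most $B$ in total. Hence $|f-W|\le2B$ and $|f|\le3B^2$.

Unrolling $V_t^\star=Q_t^\star(\cdot,\pi^0)+\Gamma_t$ gives

$$
\mathbb E^0\Big[\sum_{k\ge t}\gamma^{k-t}\Gamma_k(Z_k)\,\Big|\,Z_t\Big]=V_t^\star(Z_t)-V_t^{\pi^0}(Z_t)\le B.
$$

Since every $\Gamma_t$ is nonnegative,

$$
W^2\le2\sum_{t>h}\gamma^{t-h}\Gamma_t(Z_t)\sum_{k\ge t}\gamma^{k-t}\Gamma_k(Z_k).
$$

The tower rule yields $\mathbb E^0[W^2|Z_h,A_h]\le2B\,\mathbb E^0[W|Z_h,A_h]\le2B^2$. So the conditional $L^2$ norm of $f$ is at most $(2+\sqrt2)B\le4B$. □

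## B Policy Improvement

### B.1 Proof of Lemma 1

We show by backward induction that

$$
Q_h^\pi=\int Q_h^{\pi^\theta}\,\nu_{h+1}(d\theta_{h+1})\cdots\nu_{H-1}(d\theta_{H-1}). \tag{9}
$$

At $h=H-1$, both sides equal $\bar r_{H-1}$. Suppose (9) holds at step $h$. The function $Q_h^{\pi^\theta}$ does not depend on $\theta_h$, and $\pi_h^\theta$ depends only on $\theta_h$. Fubini's theorem therefore gives $V_h^\pi=\int V_h^{\pi^\theta}\,d\nu_h\cdots d\nu_{H-1}$. Apply $\gamma P_{h-1}$ and add $\bar r_{h-1}$. The product measure has mass one, so (9) holds at step $h-1$.

By Definition 1, the integrand in (9) is $\langle\phi_h,\psi_h^\theta\rangle$ with $\psi_h^\theta=\Sigma_h^{-1}\mathbb E^0[\phi_hQ_h^{\pi^\theta}]$. This vector is bounded and continuous in $\theta$. Its integral exists and is a parameter for $Q_h^\pi$. □

### B.2 Proof of Lemma 2

Let $p$ be a polynomial of degree at most $J-1$. Then $x\mapsto p(x^2)$ has degree less than $2J$, so its $2J$-th finite difference vanishes:

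$$
\sum_{j=-J}^J(-1)^j\binom{2J}{J+j}p(j^2)=0.
$$

Rearranging gives

$$
\sum_{j=1}^Jw_j\,p(j^2)=p(0). \tag{10}
$$

In particular, $\sum_jw_j=1$. Also $|w_j|\le2$, because the central binomial coefficient is the largest.

(a) Since $\pi^0\ge e^{-D}$, we have $G_h-D/s\le F_{h,s}\le G_h$. Thus

$$
|U_h^\tau-G_h|\le\sum_j\frac{|w_j|D}{s_j}\le16J^2D\tau\sum_{j\ge1}j^{-2}\le27J^2D\tau.
$$

(b) Centering the features does not change a softmax policy. Therefore

$$
\frac{d}{dx}F_{h,s}(z;u+xv)=\sum_a\pi_h^{s(u+xv)}(a|z)\langle\phi_h^\circ(z,a),v\rangle.
$$

Integrate over $x\in[0,1]$, and sum over $s=s_j$ with weights $w_j$. The mixing measure has mass $\sum_jw_j=1$.

(c) Put $x_a=\langle\phi_h^\circ(z,a),u\rangle$. Then $|x_a|\le2\tau$ and $\sum_a\pi_h^0(a|z)x_a=0$. For complex $s$, let $\Phi(s)=\sum_a\pi_h^0(a|z)e^{sx_a}$. On the disc $|s|\le1/(2\tau)$,

$$
|\Phi(s)-1|\le\max_a|e^{sx_a}-1-sx_a|\le e-2<\tfrac34.
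$$

So the principal logarithm of $\Phi$ is analytic on a neighborhood of the disc, with modulus at most $\log4<3/2$ on the disc.

Since $\Phi(s)=1+O(s^2)$, the function $f(s)=s^{-1}\log\Phi(s)$ is analytic there and $f(0)=0$. On the boundary circle, $|f|\le3\tau$. By Cauchy's estimate, the $k$-th Taylor coefficient of $f$ has modulus at most $3\tau(2\tau)^k$.

Let $p$ be the Taylor polynomial of $f$ of degree $J-1$. Since $2\tau s_j\le1/4$,

$$
|f(s_j)-p(s_j)|\le3\tau\sum_{k\ge J}4^{-k}=4\tau\,4^{-J}.
$$

The nodes $s_j$ are proportional to $j^2$, so (10) gives $\sum_jw_jp(s_j)=p(0)=0$. Finally, $\sum_j|w_j|\le2J\le2^J$. Hence $|U_h^\tau(z;u)|=|\sum_jw_jf(s_j)|\le4\tau2^{-J}$. □

### B.3 Proof of Lemma 3

Let $\widetilde V$ be the value function of the witness. By Lemma 2(b), at every step $t$,

$$
\widetilde V_t(z)=\widetilde Q_t(z,\pi^0)+U_t^\tau(z;\psi_t)-U_t^\tau(z;u_t). \tag{11}
$$

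Also, $\max_a\widetilde Q_t(z,a)=\widetilde Q_t(z,\pi^0)+G_t(z;\widetilde\psi_t)$. If step $t$ is accurate, then $|G_t(z;\psi_t)-G_t(z;\widetilde\psi_t)|\le2\tau$. Parts (a) and (c) of Lemma 2 then give

$$
\big|\widetilde V_t(z)-\max_a\widetilde Q_t(z,a)\big|\le27J^2D\tau+2\tau+2\tau\le L\tau, \tag{12}
$$

where we used $J\ge4$ and $D\ge1$.

(a) For $t>h$, inequality (12) and the Bellman equations imply

$$
\|\widetilde V_t-V_t^\star\|_\infty\le L\tau+\gamma\|\widetilde V_{t+1}-V_{t+1}^\star\|_\infty. \tag{13}
$$

Hence $\|\widetilde Q_h-Q_h^\star\|_\infty\le L\tau\sum_{t>h}\gamma^{t-h}\le(B-1)L\tau$.

Next, substitute (11) repeatedly into (2). This gives

$$
\mathbb E^0[Y_h^\tau(\psi)\,|\,Z_h,A_h]-\widetilde Q_h(Z_h,A_h)=\mathbb E^0\Big[\sum_{t>h}\gamma^{t-h}U_t^\tau(Z_t;u_t)\,\Big|\,Z_h,A_h\Big].
$$

By Lemma 2(c) and the choice of $J$, the right side has absolute value at most $4B2^{-J}\tau\le\sqrt\mu\tau/4$. For any bounded function $f$ of $(Z_h,A_h)$, Cauchy–Schwarz gives

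$$
\|\mathbb E^0[\phi_hf]\|_{\Sigma_h^{-1}}=\sup_{\|v\|_{\Sigma_h}=1}\mathbb E^0[\langle\phi_h,v\rangle f]\le\|f\|_\infty.
$$

This proves the second claim.

(b) Write $q_h=\langle\phi_h,\psi_h\rangle$. By (a), $\|q_h-Q_h^\star\|_\infty\le(B-1)L\tau+\tau\le BL\tau$. It follows that $\|G_h(\cdot\,;\psi_h)-\Gamma_h\|_\infty\le2BL\tau$. Lemma 2(a) adds at most $L\tau$.

(c) The policy $\pi_h\propto\pi_h^0e^{q_h/\tau}$ satisfies

$$
q_h(z,\pi)=\tau\log\sum_a\pi_h^0(a|z)e^{q_h(z,a)/\tau}+\tau D_{\rm KL}\big(\pi_h(\cdot|z)\,\|\,\pi_h^0(\cdot|z)\big)\ge\max_aq_h(z,a)-D\tau.
$$

Using $\|q_h-\widetilde Q_h\|_\infty\le\tau$ and (12), we obtain

$$
\widetilde Q_h(z,\pi)\ge\max_a\widetilde Q_h(z,a)-(D+2)\tau\ge\widetilde V_h(z)-2L\tau.
$$

Therefore

$$
\sup_z(\widetilde V_h-V_h^\pi)(z)\le2L\tau+\gamma\sup_z(\widetilde V_{h+1}-V_{h+1}^\pi)(z),
$$

which gives $\widetilde V_h-V_h^\pi\le2BL\tau$. Inequality (13) now holds at every step, so $V_h^\star-\widetilde V_h\le BL\tau$. Adding the two bounds proves the claim. □

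## C Policy Evaluation

### C.1 Proof of Lemma 4

Since $n\ge n_0$, we have $3BL\tau_0\le\sqrt{n_0/n}\le1$.

Fix $m$ and $h$, and condition on the batches $\mathcal D_t^m$ with $t>h$. They determine the target function $Y_h^{\tau_0}(\psi^m)$, the function $\widetilde Q_h$ of agent $m$'s witness, and whether the later steps are accurate. Suppose those steps are accurate, and put $f=Y_h^{\tau_0}(\psi^m)-\widetilde Q_h$. By Lemma 3(a,b), Lemma 7 applies to $f$.

The batch $\mathcal D_h^m$ is independent of the conditioning. So both parts of Lemma 6 hold for it with probability at least $1-(d+2)e^{-\iota}$. On that event, (4) gives $\widehat\Sigma u_h=\widehat{\mathbb E}_{\mathcal D_h^m}[\phi_hf]$, where $\widehat\Sigma$ is the batch covariance. Lemma 3(a) bounds the mean of the right side, and Lemma 6(b) bounds its fluctuation. Hence

$$
\|u_h\|_2\le\frac2{\sqrt\mu}\Big(\frac{\sqrt\mu\,\tau_0}4+12B\sqrt{\frac{d\iota}n}\Big)=\tau_0.
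$$

Thus $h$ is the largest inaccurate step of agent $m$ with probability at most $(d+2)e^{-\iota}$. Summing over $m$ and $h$ proves the lemma. □

### C.2 Proof of Lemma 5

Here $\widetilde Q_h$ and $u_h$ refer to the witness of $(\widehat\psi,\tau)$. Since $Mb\ge n_0$, we have $\tau\le\tau_0$.

Fix $h$ and define $f_h^m=Y_h^\tau(\widehat\psi)-\widetilde Q_h-\rho_h^m$. When $\widehat\Sigma_h$ is invertible, (6) gives the identity

$$
\widehat\Sigma_hu_h=\mathbb E^0\big[\phi_h(Y_h^\tau(\widehat\psi)-\widetilde Q_h)\big]+\xi_1+\xi_2, \tag{14}
$$

where

$$
\xi_1=\frac1M\sum_m\big(g_h^m-\mathbb E^0[\phi_h\rho_h^m]\big),\qquad\xi_2=\frac1M\sum_m\big(\widehat{\mathbb E}_{\mathcal C_h^m}[\phi_hf_h^m]-\mathbb E^0[\phi_hf_h^m]\big).
$$

*Bounding $\xi_1$.* Condition on all the batches $\mathcal D_t^m$. They determine $\mathcal E$ and the functions $\rho_h^m$. On $\mathcal E$, Lemma 3(b) and $3BL\tau_0\le1$ show that Lemma 7 applies to each $\rho_h^m$. Apply Lemma 6(b) to the $4MHn$ trajectories of the batches $\mathcal G^m$. With probability at least $1-2e^{-\iota}$,

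$$
\|\xi_1\|_{\Sigma_h^{-1}}\le12B\sqrt{\frac{d\iota}{4MHn}}=\frac{\sqrt\mu\,\tau_0}{8\sqrt{MH}}.
$$

*Bounding $\xi_2$.* Now condition on all the batches $\mathcal D_t^m$ and $\mathcal G^m$, and on the batches $\mathcal C_t^m$ with $t>h$. They determine $\mathcal E$, the functions $f_h^m$, and whether the server's later steps are accurate. Suppose $\mathcal E$ holds and those steps are accurate. The rewards cancel in $f_h^m$, leaving

$$
f_h^m=\langle\phi_h,\psi_h^m\rangle-\widetilde Q_h+\sum_{t>h}\gamma^{t-h}\big(U_t^\tau(Z_t;\widehat\psi_t)-U_t^{\tau_0}(Z_t;\psi_t^m)\big).
$$

Compare the first two terms with $Q_h^\star$, and both gains with $\Gamma_t$. Lemma 3(a,b) and $\tau\le\tau_0$ give

$$
|f_h^m|\le2BL\tau_0+6(B-1)BL\tau_0\le6B^2L\tau_0.
$$

The $Mb$ trajectories of the batches $\mathcal C_h^m$ are independent of the conditioning. Apply Lemma 6(b) with $\sigma=6B^2L\tau_0$. With probability at least $1-2e^{-\iota}$,

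$$
\|\xi_2\|_{\Sigma_h^{-1}}\le18B^2L\tau_0\sqrt{\frac{d\iota}{Mb}}\le\frac{\sqrt\mu\,\tau_0}8\sqrt{\frac{n_0}{Mb}}.
$$

*Conclusion.* The two bounds sum to $\sqrt\mu\tau/4$. By Lemma 3(a), the first term of (14) also has norm at most $\sqrt\mu\tau/4$. On the event of Lemma 6(a) for $\widehat\Sigma_h$, it follows that $\|u_h\|_2\le\tau$.

By a union bound, the probability that $\mathcal E$ holds and $h$ is the server's largest inaccurate step is at most $(d+4)e^{-\iota}$. Summing over $h$ proves the lemma. □

### C.3 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Each agent uses $Hn+4Hn+Hb\le6Hn\le T$ trajectories. By Lemmas 4 and 5, all of the server's steps are accurate except with probability

$$
\big(MH(d+2)+H(d+4)\big)e^{-\iota}\le8MHd\,e^{-\iota}=\delta.
$$

Lemma 3(c) then bounds the suboptimality by

$$
3BL\tau=72LB^2\sqrt{\frac{d\iota}{\mu MHn}}\Big(1+\sqrt{\frac{Hn_0}b}\Big).
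$$

Since $Hn\ge T/12$ and $72\sqrt{12}\le250$, this proves (8). □

*Corollary 1.* If $T\ge T_0$, then $n\ge Hn_0$, and we apply Theorem 1 with $b=Hn_0$.

If $T<T_0$, each agent sends the tables, actions and rewards of all its trajectories. The server then runs Algorithm 1 itself, as a single agent with $MT\ge T_0$ trajectories. Theorem 1 applies with $b=Hn_0$ and failure probability $\delta/M$, which leaves $\iota$ and $n_0$ unchanged.

Both cases give the stated error, and solving for $T$ gives $N_{\rm total}$. A message contains at most $2Hd$ numbers and $T_0$ trajectories of $O(H|\mathcal A|d)$ numbers each. This gives $P_{\rm total}$.

The gains and targets along one trajectory take $O(H|\mathcal A|(d+J))$ operations. Each trajectory enters at most one covariance matrix, at cost $O(d^2)$. Each regression uses at least $n_0\ge d$ trajectories, so the cost of solving it is absorbed. □

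## D Proof of Theorem 2

Put $N=MT$, $\Delta=1/(10\sqrt{\mu N})$ and $B_h=\sum_{t=h}^{H-1}\gamma^{t-h}$. The condition on $N$ gives $B\Delta\le1/10$.

*The instances.* Let $v\in\{\pm1\}$ and $\mathcal A=\{-1,0,1\}$. The state $(o,\zeta)$ is drawn at the start and never changes. Only $o$ is observed. It equals each of $\pm1$ with probability $\mu$, and equals $0$ otherwise. Given $o$, the hidden bit $\zeta$ is Bernoulli with mean $\frac12+ov\Delta$. Rewards and features are

$$
r_h=\begin{cases}\zeta,&o\ne0,\\ \frac12+avB_h\Delta,&o=0,\end{cases}\qquad\phi_h=\frac1{\sqrt2}\begin{cases}(0,1,o),&o\ne0,\\(1,0,a),&o=0.\end{cases}
$$

At every step, $\pi^0$ plays each of $\pm1$ with probability $1/(16HN)$, and plays $0$ otherwise.

The matrix $\Sigma_h$ is diagonal, with entries at least $\frac{1-2\mu}2$, $\mu$ and $\mu$. So Definition 2 holds. For a log-linear policy $\pi$, the function $V_{h+1}^\pi$ takes a single value $c_{h+1}$ on the histories with $o=0$. Hence $Q_h^\pi$ is linear with parameter

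$$
\sqrt2\,\big(\tfrac12+\gamma c_{h+1},\ B_h/2,\ vB_h\Delta\big),
$$

and Definition 1 holds.

*No policy is good on both instances.* On instance $v$, the suboptimality of any policy $\pi$ is

$$
\ell_v(\pi)=(1-2\mu)\Delta\sum_h\gamma^hB_h\big(1-v\,\mathbb E^\pi[A_h\,|\,o=0]\big)\ge0.
$$

The conditional expectations do not depend on $v$. Moreover, $\sum_h\gamma^hB_h=\sum_{t<H}(t+1)\gamma^t\ge B^2/2$. Therefore $\ell_1(\pi)+\ell_{-1}(\pi)\ge\Delta B^2/2$.

*The instances are hard to distinguish.* With probability at least $7/8$, every action in the data is $0$. This event has the same probability on both instances and is independent of the states. On this event, the data are the same function of the $N$ states on both instances.

Bounding the Bernoulli KL divergence by the $\chi^2$ divergence, the KL divergence between the two laws of these states is at most

$$
2\mu N\cdot\frac{4\Delta^2}{1/4-\Delta^2}\le0.34.
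$$

By Pinsker's inequality, the laws of the data are within total variation distance $1/8+\sqrt{0.17}<0.6$. Consequently,

$$
\mathbb E_1\,\ell_1(\widehat\pi)+\mathbb E_{-1}\,\ell_{-1}(\widehat\pi)\ge0.4\cdot\frac{\Delta B^2}2.
$$

One of the two terms is at least $\Delta B^2/10=B^2/(100\sqrt{\mu MT})$. □
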